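# A short convergence proof for the Newton–Noda iteration on irreducible nonnegative third order tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Guo, and Lin proved that their Newton–Noda iteration for the Perron pair of an irreducible nonnegative third order tensor preserves positivity and converges quadratically from every positive starting vector. We give a short proof of this theorem, with the algorithm and its parameters $\theta_k$ unchanged. The proof rests on one inequality: after each step, the gap between the upper and lower Collatz–Wielandt bounds is at most a constant times the square of the decrease in the upper bound. Global convergence and the quadratic rate both follow at once. The inequality comes from a discrete maximum principle and a polarization identity. No convergence theorem for Newton's method and no spectral perturbation argument is needed.

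**Key words.** nonnegative tensor, Perron pair, Newton–Noda iteration, maximum principle, global convergence, quadratic convergence

**AMS subject classifications.** 65F15, 15A69

## 1. Introduction

Let $\mathcal A=(A_{ijl})$, $1\le i,j,l\le n$, be a third order tensor with nonnegative entries. Writing $v^{(i)}$ for the $i$th entry of a vector $v$, we define the vectors $\mathcal Av^2$ and $v^{[2]}$ by

$$
(\mathcal Av^2)^{(i)}=\sum_{j,l}A_{ijl}\,v^{(j)}v^{(l)},\qquad (v^{[2]})^{(i)}=(v^{(i)})^2 .
$$

**Definition 1.1** (see [2]). *A scalar $\lambda$ and a vector $v\ne0$ form an eigenpair of $\mathcal A$ if $\mathcal Av^2=\lambda v^{[2]}$. The tensor is irreducible if, for each nonempty proper subset $S$ of $\{1,\dots,n\}$, there are $i\in S$ and $j,l\notin S$ with $A_{ijl}>0$.*

An irreducible nonnegative tensor has exactly one positive unit eigenvector $x_*$, and the associated eigenvalue is the spectral radius $\rho=\rho(\mathcal A)$ [2]. The Perron pair $(\rho,x_*)$ can be approximated by the power-type method of Ng, Qi, and Zhou [8]. For matrices, a faster method that also keeps its iterates positive is the inverse iteration of Noda [9], whose quadratic convergence was established by Elsner [3].

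In 2016, Liu, Guo, and Lin [6] introduced the Newton–Noda iteration (NNI) for irreducible nonnegative third order tensors. It produces positive vectors $x_k$ and bounds $\underline\lambda_k\le\rho\le\overline\lambda_k$, using an explicit parameter $\theta_k$ in each step. Their main theorem says that, for every positive start, $\overline\lambda_k$ decreases to $\rho$, $\theta_k=1$ eventually, and $\overline\lambda_k-\rho$, $\overline\lambda_k-\underline\lambda_k$, and $\|x_k-x_*\|$ all tend to zero quadratically. Their proof obtains global convergence from a block triangularization and several arguments with subsequences. It then obtains the rate by showing that a bordered Jacobian is nonsingular and comparing each step with a Newton step.

Later work has widened the scope of the method, with other rules for the step. In [7], the same authors treat weakly irreducible tensors of any order. They choose $\theta_k$ by halving and assume that it stays away from zero. Guo removed that assumption, a result we know only through the account in [10, section 1.2]. Xu, Bai, and Li [10] analyze a line search variant for a more general spectral problem, proving global convergence and then invoking a separate local result for the rate.

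We reprove the theorem of [6] in full by showing that

$$
\overline\lambda_{k+1}-\underline\lambda_{k+1}\le C\,(\overline\lambda_k-\overline\lambda_{k+1})^2\qquad\text{for all }k\ge0, \tag{1.1}
$$

where $C$ does not depend on $k$. The right-hand side tends to zero because $\overline\lambda_k$ is monotone and bounded, which gives convergence. It is also at most $C(\overline\lambda_k-\rho)^2$, which gives the rate. The only result we use without proof is the Perron–Frobenius theorem for tensors.

Several ingredients have precedents. The descent argument in Theorem 3.2 is a condensed form of the one in [6]. Lemma 3.3 reproves, by a shorter route, estimates from [6, Lemmas 3.4–3.6], and the observation (2.2) is also used there. The maximum principle is a familiar tool for $M$-matrices [1], and Elsner's analysis [3] of the matrix case is likewise based on order. Convexity in logarithmic variables is used in [10, 11], and a general boundedness theorem for the level sets that occur here is in [5]. Our contribution is the route through (1.1), in which a single lemma gives the solvability of the linear systems, an error bound for $x_k$, and control of the step.

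Section 2 contains that lemma and the error bound. Section 3 recalls the NNI and examines one step. Section 4 proves (1.1) and the convergence theorems, and section 5 concludes.

## 2. Preliminaries and notation

From now on $\mathcal A$ is an irreducible nonnegative third order tensor, and $n\ge2$ since the case $n=1$ is trivial. Products, quotients, logarithms, absolute values, and inequalities of vectors are entrywise. We write $\max(v)$ and $\min(v)$ for the extreme entries of $v$, $\|v\|$ for its 2-norm, and $\mathbf e$ for the vector of ones. A vector is *constant* if it is a multiple of $\mathbf e$. For $v>0$, put

$$
F(v)=\frac{\mathcal Av^2}{v^{[2]}} ,
$$

which is unchanged when $v$ is multiplied by a positive scalar.

**Theorem 2.1** (see [2, Theorems 1.4 and 4.2]). *There is exactly one positive unit vector $x_*$ for which $F(x_*)$ is constant. It satisfies $F(x_*)=\rho\mathbf e$ with $\rho>0$, and $\min(F(v))\le\rho\le\max(F(v))$ for all $v>0$.*

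For $v>0$, let $P_{ijl}(v)=A_{ijl}v^{(j)}v^{(l)}/(v^{(i)})^2$, so that $F(v)^{(i)}=\sum_{j,l}P_{ijl}(v)$. Define the matrix $L(v)$ by

$$
(L(v)z)^{(i)}=\sum_{j,l}P_{ijl}(v)\,\bigl(z^{(j)}+z^{(l)}-2z^{(i)}\bigr). \tag{2.1}
$$

This is the derivative of $F$ in the variables $\log v$. Note that $L(v)\mathbf e=0$. We will also use the fact that

$$
\min(p/q)\le1\le\max(p/q)\qquad\text{for positive unit vectors }p,q. \tag{2.2}
$$

**Lemma 2.2** (maximum principle).

(i) *If $v>0$ and $z$ is not constant, then $(L(v)z)^{(i)}>0$ for some $i$ with $z^{(i)}=\min(z)$.*

(ii) *For each compact set $K$ of positive vectors there is $\kappa>0$ such that*

$$
\|z\|\le\kappa\max(L(v)z)\qquad\text{whenever }v\in K\text{ and }\min(z)\le0\le\max(z).
$$

*Proof.* (i) Let $S$ be the set of indices at which $z$ is smallest. By irreducibility, $A_{ijl}>0$ for some $i\in S$ and $j,l\notin S$. For this $i$, all terms in (2.1) are nonnegative and at least one is positive.

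(ii) The unit vectors $z$ with $\min(z)\le0\le\max(z)$ form a compact set $Z$ containing no constant vector. By (i), the continuous function $\max(L(v)z)$ is positive on $K\times Z$. Take $1/\kappa$ to be its minimum there, and rescale $z$. ∎

The first application of the lemma is an error bound that holds however far $x$ is from $x_*$.

**Theorem 2.3.** *There is $\kappa_*>0$ such that every positive unit vector $x$ satisfies*

$$
\|x-x_*\|\le\|\log(x/x_*)\|\le\kappa_*\bigl(\max(F(x))-\rho\bigr).
$$

*Proof.* The first inequality holds because $|a-b|\le|\log a-\log b|$ for $a,b\in(0,1]$. For the second, let $z=\log(x/x_*)$. Since $\exp(a)\ge1+a$,

$$
F(x)^{(i)}=\sum_{j,l}P_{ijl}(x_*)\exp\bigl(z^{(j)}+z^{(l)}-2z^{(i)}\bigr)\ge\rho+(L(x_*)z)^{(i)} .
$$

By (2.2), we can apply Lemma 2.2(ii) to $z$ with $K=\{x_*\}$. ∎

## 3. The NNI and its basic properties

### 3.1. The iteration

Given a positive unit vector $x_k$, set

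$$
\overline\lambda_k=\max(F(x_k)),\qquad\underline\lambda_k=\min(F(x_k)),\qquad r_k(v)=\overline\lambda_kv^{[2]}-\mathcal Av^2 .
$$

Let $J_k$ be the Jacobian of $r_k$ at $x_k$, that is,

$$
(J_kv)^{(i)}=2\overline\lambda_kx_k^{(i)}v^{(i)}-\sum_{j,l}A_{ijl}\bigl(x_k^{(j)}v^{(l)}+v^{(j)}x_k^{(l)}\bigr). \tag{3.1}
$$

**Algorithm 3.1** (NNI [6]). Choose a positive unit vector $x_0$ and a number $\eta>0$. For $k=0,1,2,\dots$, until $\overline\lambda_k=\underline\lambda_k$:

1. Solve $J_kw_k=x_k^{[2]}$. Put $t_k=1/\|w_k\|$ and $y_k=t_kw_k$.
2. If $r_k(x_k+y_k)\ge t_kx_k^{[2]}/(1+\eta)$ in every entry, take $\theta_k=1$. Otherwise take
$$
\theta_k=\frac{\eta\,t_k}{(1+\eta)(\mu_k-\overline\lambda_k)}\min\left(\frac{x_k^{[2]}}{y_k^{[2]}}\right),\qquad\text{where }\mu_k=\max(F(y_k)). \tag{3.2}
$$
3. Put $x_{k+1}=(x_k+\theta_ky_k)/\|x_k+\theta_ky_k\|$.

By Theorem 2.1, the algorithm stops exactly when $x_k=x_*$, and it has then found the Perron pair. As in [6], we assume from here on that this never happens.

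The map $r_k$ is a homogeneous quadratic and $J_ky_k=t_kx_k^{[2]}$. Hence, for every real $\theta$,

$$
r_k(x_k+\theta y_k)=r_k(x_k)+\theta t_kx_k^{[2]}+\theta^2r_k(y_k). \tag{3.3}
$$

The right-hand side is the vector called $\mathbf h_k(\theta)$ in [6], so step 2 is the rule [6, (3.11)].

We will also need $J_k$ in scaled form. Let $s_k=\overline\lambda_k\mathbf e-F(x_k)$, which is nonnegative and nonzero. Substituting the entrywise product $v=x_ku$ into (3.1) and using (2.1) gives

$$
\frac{J_k(x_ku)}{x_k^{[2]}}=2s_ku-L(x_k)u\qquad\text{for all }u\in\mathbb R^n. \tag{3.4}
$$

**Lemma 3.1.** *If $x_k\ne x_*$ is a positive unit vector, then $J_k$ is nonsingular and $y_k\ge t_kx_k/(2\overline\lambda_k)>0$.*

*Proof.* Suppose that $\min(u)<0$. Then the right-hand side of (3.4) has a negative entry. This follows from Lemma 2.2(i) if $u$ is not constant, and from $s_k\ne0$ if it is. Thus $J_kv\ge0$ implies $v\ge0$. In particular, $J_kv=0$ implies $\pm v\ge0$, so $J_k$ is nonsingular. It also follows that $y_k\ge0$, and then (3.1) gives $t_kx_k^{[2]}=J_ky_k\le2\overline\lambda_kx_ky_k$. ∎

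**Theorem 3.2.** *Algorithm 3.1 is well defined. For all $k$, we have $0<\theta_k\le1$, $x_{k+1}>0$, and*

$$
\overline\lambda_k-\overline\lambda_{k+1}\ge\frac{\theta_kt_k}{4(1+\eta)}\min(x_k^{[2]})>0. \tag{3.5}
$$

*Proof.* Assume inductively that $x_k>0$, so that $y_k>0$ by Lemma 3.1. Let

$$
b=\max\{\mu_k-\overline\lambda_k,0\}\,\max(y_k^{[2]}/x_k^{[2]}).
$$

Then $r_k(y_k)\ge-b\,x_k^{[2]}$. Since $r_k(x_k)\ge0$, (3.3) gives

$$
r_k(x_k+\theta y_k)\ge\theta(t_k-\theta b)\,x_k^{[2]} .
$$

If the test in step 2 fails, then $t_k-b<t_k/(1+\eta)$, that is, $b>\eta t_k/(1+\eta)$. In that case $\mu_k>\overline\lambda_k$, and (3.2) reads $\theta_k=\eta t_k/((1+\eta)b)$. So $0<\theta_k<1$ and $t_k-\theta_kb=t_k/(1+\eta)$.

Whether or not the test fails, we therefore have $x_{k+1}>0$ and $r_k(x_k+\theta_ky_k)\ge\theta_kt_kx_k^{[2]}/(1+\eta)$. Now (3.5) follows from

$$
\overline\lambda_k\mathbf e-F(x_{k+1})=\frac{r_k(x_k+\theta_ky_k)}{(x_k+\theta_ky_k)^{[2]}}, \tag{3.6}
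$$

because the entries of the denominator are at most $4$. ∎

### 3.2. Estimates for one step

In what follows, all constants, including those in $O(\cdot)$, depend only on $\mathcal A$, $\eta$, and $\overline\lambda_0$. Since $\overline\lambda_k\le\overline\lambda_0$, Theorem 2.3 places $x_*$ and all the $x_k$ in the box

$$
K=\{v:\sigma\mathbf e\le v\le\mathbf e\},\qquad\sigma=\exp\bigl(-\kappa_*(\overline\lambda_0-\rho)\bigr)\min(x_*)>0 .
$$

Let $\kappa$ be the constant of Lemma 2.2(ii) for this $K$.

**Lemma 3.3.** *There are constants $\tau,\xi>0$ such that the following hold for all $k$.*

(i) $\|x_k-y_k\|\le\kappa t_k$.

(ii) *If $t_k\le\tau$, then $\theta_k=1$ and $F(x_{k+1})=(\overline\lambda_k-t_k/2)\,\mathbf e+O(t_k^2)$.*

(iii) $\theta_k\ge\xi$.

*Proof.* (i) Let $u=y_k/x_k>0$. By (3.4) and $L(x_k)\mathbf e=0$,

$$
L(x_k)(\mathbf e-u)=t_k\mathbf e-2s_ku\le t_k\mathbf e .
$$

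By (2.2), Lemma 2.2(ii) applies to $\mathbf e-u$. Hence $\|x_k-y_k\|\le\|\mathbf e-u\|\le\kappa t_k$.

(ii) Subtracting (3.3) with $\theta=-1$ from (3.3) with $\theta=1$ gives the polarization identity

$$
r_k(x_k+y_k)=2t_kx_k^{[2]}+r_k(x_k-y_k).
$$

The coefficients of the quadratic map $r_k$ are bounded uniformly in $k$, so the last term is $O(t_k^2)$ by (i). Since $x_k\ge\sigma\mathbf e$, there is $\tau>0$ such that $t_k\le\tau$ implies $r_k(x_k+y_k)\ge t_kx_k^{[2]}$, and hence $\theta_k=1$. In that case (3.6) and (i) give

$$
\overline\lambda_k\mathbf e-F(x_{k+1})=\frac{2t_kx_k^{[2]}+O(t_k^2)}{4x_k^{[2]}+O(t_k)}=\frac{t_k}{2}\,\mathbf e+O(t_k^2),
$$

where we used that the denominator $(x_k+y_k)^{[2]}$ is at least $\sigma^2\mathbf e$.

(iii) If $\theta_k\ne1$, then $t_k>\tau$, and Lemma 3.1 gives $\tau\sigma\mathbf e/(2\overline\lambda_0)\le y_k\le\mathbf e$. The function $F$ is bounded on this box, so $\mu_k\le M$ for a constant $M$. By (3.2), $\theta_k\ge\eta\tau\sigma^2/((1+\eta)M)$. ∎

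## 4. Convergence analysis

Write

$$
\varepsilon_k=\overline\lambda_k-\rho,\qquad g_k=\overline\lambda_k-\underline\lambda_k .
$$

By Theorems 2.1 and 3.2,

$$
0<\overline\lambda_k-\overline\lambda_{k+1}\le\varepsilon_k\le g_k. \tag{4.1}
$$

### 4.1. Global convergence

We begin with the inequality (1.1).

**Theorem 4.1.** *There is a constant $C$ such that $g_{k+1}\le C(\overline\lambda_k-\overline\lambda_{k+1})^2$ for all $k\ge0$.*

*Proof.* By (3.5) and Lemma 3.3(iii),

$$
t_k\le\frac{4(1+\eta)}{\xi\sigma^2}\,(\overline\lambda_k-\overline\lambda_{k+1}), \tag{4.2}
$$

so it suffices to show that $g_{k+1}=O(t_k^2)$. If $t_k\le\tau$, this holds by Lemma 3.3(ii), since $g_{k+1}$ is the difference of two entries of $F(x_{k+1})$. If $t_k>\tau$, then $g_{k+1}\le\overline\lambda_0\le(\overline\lambda_0/\tau^2)\,t_k^2$. ∎

**Theorem 4.2.** *Let $\mathcal A$ be an irreducible nonnegative third order tensor. For every positive unit vector $x_0$ and every $\eta>0$, Algorithm 3.1 either stops at the Perron pair or generates positive vectors $x_k$ converging to $x_*$. In the latter case, $\overline\lambda_k$ decreases strictly to $\rho$, $\underline\lambda_k$ converges to $\rho$, and $\theta_k=1$ for all large $k$.*

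*Proof.* Positivity and strict decrease are in Theorem 3.2. As $\overline\lambda_k$ is also bounded below, $\overline\lambda_k-\overline\lambda_{k+1}\to0$. Theorem 4.1 gives $g_k\to0$, so both bounds converge to $\rho$, and then $x_k\to x_*$ by Theorem 2.3. Finally, $t_k\to0$ by (4.2), so $\theta_k=1$ for large $k$ by Lemma 3.3(ii). ∎

### 4.2. Quadratic convergence

**Theorem 4.3.** *In the setting of Theorem 4.2, suppose that the algorithm does not stop. There are positive constants $c_1,c_2,C,C'$, depending only on $\mathcal A$, $\eta$, and $\overline\lambda_0$, such that for all $k\ge0$,*

$$
c_1\|x_k-x_*\|\le\varepsilon_k\le c_2\|x_k-x_*\| \tag{4.3}
$$

*and*

$$
\varepsilon_{k+1}\le C\varepsilon_k^2,\qquad g_{k+1}\le Cg_k^2,\qquad\|x_{k+1}-x_*\|\le C'\|x_k-x_*\|^2 .
$$

*Proof.* The first inequality in (4.3) is Theorem 2.3, with $c_1=1/\kappa_*$. The second holds because $\varepsilon_k=\max(F(x_k)-F(x_*))$ and the smooth map $F$ is Lipschitz on the box $K$. Theorem 4.1 and (4.1) give

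$$
\varepsilon_{k+1}\le g_{k+1}\le C\varepsilon_k^2\le Cg_k^2 .
$$

Combining this with (4.3) gives the last estimate, with $C'=Cc_2^2/c_1$. ∎

Theorems 3.2, 4.2, and 4.3 together recover Theorems 3.2, 4.1, and 4.3–4.5 of [6].

*Remark* 4.4. Irreducibility was used only in Theorem 2.1 and Lemma 2.2(i). The proof of the latter needs just one of $j,l$ to lie outside $S$, which is the definition of weak irreducibility. Theorem 2.1 also holds under that weaker hypothesis [4]. All the results above therefore hold, with the same proofs, for weakly irreducible nonnegative third order tensors.

## 5. Conclusion

For an irreducible nonnegative third order tensor, the global and quadratic convergence of the NNI follow from the single inequality (1.1). The maximum principle keeps the iterates in a compact set of positive vectors and bounds $\|x_k-y_k\|$ by a multiple of $t_k$. Polarization then shows that, for small $t_k$, the full step is accepted and all entries of $F(x_{k+1})$ agree to within $O(t_k^2)$. Since $\overline\lambda_k$ drops by at least a fixed multiple of $t_k$, the inequality follows. The algorithm itself is unchanged, and we refer to [6] for its cost and numerical performance.
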